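# Accelerated Parallel Topic Assignment: Tight Round Complexity of Submodular Maximization under Matroid and Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

E-LDA (Breuer, 2025) casts the assignment of topics to documents as monotone submodular maximization and solves it in few parallel rounds under a cardinality constraint. We determine, up to logarithmic factors, how many rounds of queries a $(1-1/e-\varepsilon)$-approximation needs under the two richer constraint families proposed there. Our results concern general monotone submodular objectives on $n$ elements. Under **any matroid**, $O(\varepsilon^{-1/2}\log^6(n/\varepsilon))$ rounds suffice and $\Omega(\varepsilon^{-1/2})$ are necessary. Earlier matroid algorithms need $\tilde O(\varepsilon^{-3})$ rounds. For the multilinear relaxation under **packing constraints**, the answer is $\tilde\Theta(\varepsilon^{-1})$, improving on $\tilde O(\varepsilon^{-2})$. Thus Nesterov-type acceleration is available for every matroid, although the problem is neither convex nor uniformly smooth, and it is impossible for general packing constraints.

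## 1. Introduction

Breuer (2025) shows that a sparse form of LDA's topic assignment problem maximizes a monotone submodular function of topic-to-document links. That paper parallelizes the problem with FAST (Breuer et al., 2020), and it closes by proposing matroid and packing constraints as a way to encode domain knowledge. The standard measure of parallel time here is *adaptivity*, the number of sequential rounds of function evaluations (Balkanski & Singer, 2018). Three gaps remain in our understanding of it.

**Accuracy is expensive.** A cardinality constraint can be handled in $O(\varepsilon^{-2}\log n)$ rounds (Balkanski et al., 2019a; Ene & Nguyen, 2019; Fahrbach et al., 2019; Chekuri & Quanrud, 2019a). Already at $\varepsilon=0.01$, the accuracy factor dwarfs the logarithm.

**Richer constraints appear to cost more.** The best bound we know of for matroids of rank $k$ is $O(\varepsilon^{-3}\log n\log k)$ (Balkanski et al., 2019b; Chekuri & Quanrud, 2019b; see also Ene et al., 2019). For packing constraints it is $\tilde O(\varepsilon^{-2})$ (Ene et al., 2019).

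**Lower bounds do not explain these costs.** Li, Liu and Vondrák (2020) prove that $\Omega(\varepsilon^{-1/3}\log^{2/3}n)$ rounds are needed for small $\varepsilon$. Their instance has a cardinality constraint, so it does not separate the constraint families. By contrast, matching bounds are now known for unconstrained maximization (arXiv:2612.46924).

> *How many parallel rounds does accuracy cost, and does the answer depend on the constraint?*

**Our contribution.** We answer both questions up to logarithmic factors.

| Constraint | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Matroid | $\tilde O(\varepsilon^{-3})$ | $\Omega(\varepsilon^{-1/3})$ | $\tilde\Theta(\varepsilon^{-1/2})$ |
| Packing (fractional) | $\tilde O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-1/3})$ | $\tilde\Theta(\varepsilon^{-1})$ |

**Technical overview.** Continuous greedy (Călinescu et al., 2011) with step length $\gamma$ loses order $\gamma$. We want to lose only $\tilde O(\gamma^2)$. For a smooth objective, this can be done by choosing directions with an extragradient rule (Nemirovski, 2004) at learning rate about $1/\gamma$. This is the link between optimism and acceleration described by Wang and Abernethy (2018). There are three obstacles.

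First, marginal values can collapse within a single step. Second, a matroid has a separate threshold price for each element, and one collapse can start a long chain of price changes. We record trial masses with their marginal values, as in streaming algorithms (Chakrabarti & Kale, 2015). An element that is about to collapse is recorded *before* the mass that would harm it, so it keeps its value. Prices can then be found by an ascending auction (Kelso & Crawford, 1982), which doubling finishes in logarithmically many rounds.

Third, trial masses cost a first-order error. We show that each one is covered either by a surplus that it creates or by progress of the extragradient rule. Random step lengths, used for a different purpose by Even et al. (2021), ensure that even a collapse just beyond the end of a step creates a surplus.

Our lower bounds use the round-by-round hiding of Balkanski and Singer (2018) and Li et al. (2020), and a planted optimum in the style of Vondrák (2013). One embeds the worst-case chain of Nesterov (2004) in a coverage function. The other embeds pointer chasing in packing constraints.

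## 2. Constrained topic assignment in the adaptive model

In E-LDA, the ground set $N$ consists of all topic-to-document links. A set of links is scored by assigning each word to its most likely linked topic, summing log probabilities, and subtracting a baseline. A global budget together with per-document caps, or together with per-topic caps, is a matroid. Imposing both kinds of caps gives packing constraints.

In general, let $f:2^N\to\mathbb R_+$ be monotone submodular, with $f(\emptyset)=0$ and $n=|N|\ge3$. Its multilinear extension $F(x)$ is the expected value of a set that contains each $i$ independently with probability $x_i$. Let $P\subseteq[0,1]^N$ be a known compact, convex, down-closed set containing the unit vectors. Write $\mathrm{OPT}=\max_PF=F(o)$.

If $P$ is a matroid polytope, swap rounding turns any $x\in P$ into an independent set $S$ with $\mathbb Ef(S)\ge F(x)$, without querying $f$ (Chekuri et al., 2010). We count rounds of queries to $f$. Between rounds, our algorithms solve separable concave problems over $P$.

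**Normalization.** We have $\max_if(i)\le\mathrm{OPT}\le n\max_if(i)$. By trying $O(\log n)$ scales in parallel and keeping the best output, we may assume $\frac12\le\mathrm{OPT}\le1$. It suffices to reach additive error $O(\varepsilon)$.

Let $J=\lceil C\log(n/\varepsilon)\rceil$ for a large constant $C$, and let $\delta=2^{-J}$. For $x\in\mathbb R_+^N$ define
$$G(x)=F(1-e^{-x})+\delta\|x\|_1,\qquad a=\nabla G,\qquad H=\mathrm{OPT}-G .$$
On $P$ we have $F\ge G-n\delta$. Also $a_i(x)=\delta+\mathbb E[f(S\cup i)-f(S)]$, where $S$ has independent marginals $1-e^{-x}$. Monotonicity and submodularity therefore give
$$\delta\le a\le2,\qquad \nabla^2G\le0\text{ entrywise},\qquad H(x)\le\langle o,a(x)\rangle. \tag{1}$$
In particular, $G$ is concave along nonnegative directions.

We first assume that averages of $a$ are available exactly in one round. App. E removes this assumption. We write $\mathrm{KL}(s\|t)=s\ln(s/t)-s+t\ge0$, and $c_A$ for the vector $c$ with coordinates outside $A$ set to zero. The projection of $t$ onto $[l,u]$ is $\mathrm{clip}(t;l,u)$.

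## 3. Every matroid admits an accelerated algorithm

**Theorem 1.** *For every matroid and every monotone submodular $f$, an independent set $S$ with $\mathbb Ef(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}$ can be found with $O(\varepsilon^{-1/2}\log^6(n/\varepsilon))$ rounds and $\mathrm{poly}(n/\varepsilon)$ queries.*

This applies to the E-LDA objective under any matroid on links. We describe one step of the algorithm here and defer the analysis to Apps. A–C.

**Parameters.** For a small absolute constant $c_0$, set
$$\rho=\frac1{4J},\quad \mu=\frac{\sqrt\varepsilon}{2000J^2},\quad \nu=32J\mu,\quad \omega=4J\nu,\quad \eta=\frac{\rho}{4\omega},\quad \gamma_0=c_0\eta\mu^2 .$$
Then $\omega\le1/10$, $\eta\mu=1/(2048J^3)$, $\gamma_0=\Theta(\sqrt\varepsilon/J^5)$ and $\delta\le\mu/100$.

**Random step length.** Fix a point $x$ and $0<\gamma\le\gamma_0$. Put $q=(1+\rho)/(1-\rho)$ and $\sigma_j=\gamma q^j$, so that $\sigma_J\le2\gamma$. Let $\pi_j\propto2^{-j}$ be a probability distribution on $\{0,\dots,J\}$. The step length $\sigma$ has law
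$$\Pr[\sigma=\sigma_j]=Z\pi_j/(e^{\sigma_j}-1).$$
The normalizer $Z$ is at most $3\gamma$ and increases with $\gamma$.

Let $\mathbb E_*$ average over $j\sim\pi$ and then over $s\in[0,1]$ with density $\sigma_je^{s\sigma_j}/(e^{\sigma_j}-1)$. This density is increasing and at most $2$. Define
$$g(Y)=\mathbb E_*\,a(x+\sigma_jY),\qquad V(\zeta)=\mathbb E_*\,a\big(x+\sigma_j(Y+s\zeta)\big).$$

**The ledger.** A step maintains a vector $Y$, initially $0$. To *record* a vector $y\ge0$, we create for each $i$ with $y_i>0$ a *lot* of mass $y_i$ and value $\int_0^1g_i(Y+sy)\,ds$. We then add $y$ to $Y$.

The step also has weights $w$, caps $c=(1+\rho)w$, and a set $A$ of active elements, initially $N$. At every moment,
$$U=g(Y),\qquad L=g(Y+c_A).$$
An element that leaves $A$ is *frozen*. It owns a *reserve lot* of mass $c_i$, whose value we denote by $p_i^*$.

**The market.** Given values $v$ and scales $\alpha$, element $i$ offers the *elastic mass*
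$$w_i\,\mathrm{clip}\big(1+\eta(v_i-\theta)/\alpha_i;\ 0,\ 1+\rho\big)$$
at price $\theta$. It also offers each of its non-reserve lots of value $p$ whenever $\theta<(1-\mu/2)p$. Market$(v)$ returns clearing prices $\lambda\ge0$, elastic purchases $z$ and lot purchases $y$, as constructed in App. A. The vector $z+y$ maximizes $\langle\lambda,\cdot\rangle$ over $P$.

> **Append**$(y)$
>
> 1. Let $I=\{i\in A: g_i(Y+y+c_A)<(1-\nu)L_i\}$.
> 2. Record $c_I$, and freeze $I$ with these reserve lots.
> 3. Record $y$.

> **Step**$(x,w,\beta,\gamma)$. Initially all elements are *open* and *bidding*.
>
> 1. *Flatten.* For $t=0,\dots,J+1$: close every open $i$ that is frozen or has $L_i\ge(1-(J+2-t)\nu)U_i$; then, if $t\le J$, Append $2^{t-J}c$ restricted to the open elements.
> 2. Freeze every element that is still open, with its last lot as reserve, and record one duplicate lot of mass $c_i$ for it. Set $\alpha_i=U_i$ on $A$ and $\alpha_i=p^*_i$ elsewhere.
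> 3. *Auction.* For $t=0,\dots,J+1$: let $\lambda^t$ be the prices of Market$(\alpha)$; every $i$ with $\lambda^t_i\ge(1-\mu)U_i$ stops bidding permanently; Append mass $2^{t-J}$ on each bidding element.
> 4. *Choose.* Set $v_i=V_i(w_A)$ on $A$ and $v_i=(1-\mu)p_i^*$ elsewhere. Let $(\lambda,z,y)=$ Market$(v)$.
> 5. *Correct.* Let $\zeta=\max(z,(1-\rho)w)_A$. Let $\Delta_i=V_i(\zeta)-v_i$ on $A$ and $\Delta_i=0$ elsewhere. Set
> $$\xi_i=\mathrm{clip}\big(v_i-\lambda_i;\,-a_i(x)/\eta,\ \rho\alpha_i/\eta\big),\qquad w_i'=w_ie^{(\xi_i+\Delta_i)/\beta_i}.$$
> 6. Return $u=z+y$ and $w'$.

Step uses $O(J)$ rounds. Its error telescopes:

**Lemma 1.** *Let $0<w\le3$ and $\beta\ge8a(x)/\eta$, and put $\Phi(w)=\sum_i\beta_i\mathrm{KL}(o_i\|w_i)$. Then $u\in P$, $0<w'\le3$, and*
$$\mathbb E\big[e^\sigma H(x+\sigma u)\big]+Z\Phi(w')\le H(x)+Z\Phi(w)+O(\gamma n\delta).$$

We defer the proof to App. B.

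## 4. The exponent 1/2 cannot be improved

**Theorem 2.** *There is $c>0$ with the following property. For all small $\varepsilon$ there is a uniform matroid on $n=\mathrm{poly}(1/\varepsilon)$ elements for which no algorithm with at most $c\varepsilon^{-1/2}$ rounds and $\exp(n^c)$ queries achieves expected value $(1-1/e-\varepsilon)\mathrm{OPT}$ for every monotone submodular $f$.*

We defer the proof to App. F.

## 5. Packing constraints are strictly harder

The auction works because, in a matroid, more supply never lowers a price. Without this property, the optimal exponent doubles.

**Theorem 3.** *For every $P$ as in Section 2, a point $x\in P$ with $\mathbb EF(x)\ge(1-1/e-\varepsilon)\mathrm{OPT}$ can be found with $O(\varepsilon^{-1}\log n+\log n\log\log n)$ rounds and $\mathrm{poly}(n/\varepsilon)$ queries.*

**Theorem 4.** *There is $c>0$ with the following property. For all small $\varepsilon$ there is a polytope $P=\{x\ge0:Bx\le\mathbf 1\}$, where $B$ is a $0/1$ matrix with $n=\mathrm{poly}(1/\varepsilon)$ columns and at most $n$ rows, for which no algorithm with at most $c/\varepsilon$ rounds and $\exp(n^c)$ queries achieves the approximation of Theorem 3 for every $f$.*

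We defer the proofs to Apps. D and G. Theorem 3 also applies to matroids, and gives the better bound when $\varepsilon$ is large. Theorem 4 also holds for integral solutions, because its planted solution is integral.

## 6. Conclusion

Up to logarithmic factors, accuracy $\varepsilon$ costs $\varepsilon^{-1/2}$ rounds under a matroid and $\varepsilon^{-1}$ rounds under packing constraints. These are statements about oracle rounds. We have not optimized logarithmic factors or query counts, we do not bound the parallel depth of the work between rounds, and we report no experiments. The lower bounds concern general objectives and need not hold for the explicit E-LDA objective. The exponent for the intersection of two matroid polytopes remains open between $1/2$ and $1$.

## A. Clearing prices in a matroid

The next lemma is a form of the classical decomposition for separable optimization over polymatroids (Fujishige, 2005). It is the only matroid property that Step uses. A *supply* is a family of bounded nonincreasing functions $s_i:(0,\infty)\to\mathbb R_+$ that vanish for large arguments. We set $s_i(0-)=s_i(0+)$.

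**Lemma 2.** *One can assign prices $\lambda\ge0$ to every supply so that:*

1. *Some maximizer $u$ of $\langle\lambda,\cdot\rangle$ over $P$ satisfies $s_i(\lambda_i+)\le u_i\le s_i(\lambda_i-)$ for all $i$.*
2. *If $t>0$ and $s'(t\theta)\ge s(\theta)$ for all $\theta$, then $\lambda'\ge t\lambda$.*

*Proof.* Let $\mathrm{rk}$ be the rank function. Suppose $s\le s'$ are vectors, $T$ minimizes $\mathrm{rk}(T)-s(T)$, and $T'$ minimizes $\mathrm{rk}-s'$. By submodularity, $T\cup T'$ also minimizes $\mathrm{rk}-s'$. So there is a largest minimizer $\mathrm{span}(s)$, and it grows with $s$. Define
$$\lambda_i=\sup\{\theta:i\in\mathrm{span}(s(\theta))\},$$
with $\sup\emptyset=0$. Part 2 follows.

For a positive price $\theta$, put $T^+=\{\lambda>\theta\}$ and $T^-=\{\lambda\ge\theta\}$. Taking limits, $T^+$ minimizes $\mathrm{rk}-s(\theta+)$ and $T^-$ minimizes $\mathrm{rk}-s(\theta-)$. Hence for $X\subseteq T^-\setminus T^+$,
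$$s(\theta+)(X)\le\mathrm{rk}(T^+\cup X)-\mathrm{rk}(T^+),\qquad s(\theta-)(X)\ge\mathrm{rk}(T^-)-\mathrm{rk}(T^-\setminus X).$$
Restrict the matroid to $T^-$ and contract $T^+$. In this minor, $s(\theta+)$ is an independent vector and $s(\theta-)$ dominates a fractional base. A maximal independent vector between them is therefore a fractional base.

Similarly, $s(0+)$ is independent after contracting $\{\lambda>0\}$. Concatenating these vectors gives $u\in P$. Every set $\{\lambda\ge\theta\}$ with $\theta>0$ is tight for $u$, so $u$ maximizes $\langle\lambda,\cdot\rangle$. ∎

In Market, $z_i$ is the elastic mass at price $\lambda_i$. An offered lot is bought in full if $(1-\mu/2)p>\lambda_i$, and it is not bought if $(1-\mu/2)p<\lambda_i$.

## B. Deferred proof of Lemma 1

Unless a time is specified, $Y,A,U,L$ have their final values. The *worth* of a lot, or of part of a lot, is its mass times its value. We write $\mathrm{val}$ for total worth.

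Let $y'$ consist of the purchases $y$ together with $z_i$ units of the reserve lot of each frozen $i$. Thus $u=y'+z_A$. Since $\alpha\le a(x)$, we have $z_i=w_i(1+\eta\xi_i/\alpha_i)_+$. Define
$$K_i=(z_i-w_i)\xi_i=w_i\min(\eta\xi_i^2/\alpha_i,\ |\xi_i|),\qquad K=\sum_iK_i. \tag{2}$$

### B.1. Values and prices are stable

Neither $Y$ nor $Y+c_A$ ever decreases, so $U$ and $L$ never increase. The value of a lot of $i$ lies between $U_i$ just after and just before it is recorded. Successive lots of an element therefore have nonincreasing values.

A reserve lot created by Append has value at least the preceding $L_i$. Together with the tests in Append and in line 1, this gives
$$U_i\le p_i^*,\qquad L_i\le(1-\nu)p^*_i\qquad\text{for frozen }i. \tag{3}$$

An element that is active after line 2 had $L_i\ge(1-(J+2)\nu)U_i$ when it closed. While it stays active, each of at most $2J+3$ calls to Append multiplies $L_i$ by at least $1-\nu$. So $L_i\ge(1-(3J+5)\nu)\alpha_i$ for as long as it is active. Also, $L\le V(\zeta')\le U$ whenever $0\le\zeta'\le c_A$. It follows that
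$$U\le\alpha,\qquad (1-\omega)\alpha\le v\le\alpha,\qquad |\Delta_i|\le U_i-L_i\le\omega\alpha_i\ \ (i\in A), \tag{4}$$
and $p_i^*\le\alpha_i$ for frozen $i$.

Let $\bar\lambda$ be the prices of Market$(\alpha)$ after the auction. We claim that $\bar\lambda\ge(1-\mu)U$. For an element that stopped bidding, this holds because prices rise by Lemma 2. Every other element offers a lot of mass $2$ and value at least $U_i$. That lot cannot be bought in full, which proves the claim.

Next compare the elastic mass for $v_i$ at price $(1-2\omega)\theta$ with that for $\alpha_i$ at price $\theta$. If $\theta\ge\alpha_i/2$, the former is at least the latter by (4). If $\theta<\alpha_i/2$, the former is at its cap, since $\eta(1/2-\omega)\ge\rho$. Lemma 2 gives $\lambda\ge(1-2\omega)\bar\lambda\ge(1-3\omega)U$. Hence
$$U_i-\lambda_i\le3\omega\alpha_i<\rho\alpha_i/\eta. \tag{5}$$

### B.2. The ledger has small worth

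We show that
$$\mathrm{val}(Y)=O\big(J\,\mathrm{val}(y')+K/(\eta\mu^2)+n\delta\big). \tag{6}$$

**Reserve lots.** If $z_i\ge w_i/2$, the reserve lot of $i$ is worth at most $4z_ip_i^*$. Otherwise $K_i\ge w_i\alpha_i/(4\eta)$, and the lot is worth at most $8\eta K_i\le8K_i/(\eta\mu^2)$.

**Flattening lots.** Consider the lots of masses $2^{t-J}c_i$ appended for $i$ in line 1. Every one except the last has a value $p$ with
$$v_i\le(1-\mu)p. \tag{7}$$
If $i$ was frozen while open, this holds because these lots precede its reserve lot. Otherwise $i$ stayed open at some test $t-1$ and closed at test $t$. These lots then have $p\ge U_i^{(t-1)}$. Since $L_i$ did not increase and the two thresholds differ by $\nu$,
$$v_i\le U_i^{(t)}\le(1-\nu)U_i^{(t-1)}.$$
This proves (7).

Lots satisfying (7) that are bought in full count towards $\mathrm{val}(y')$. If one is not, then $\lambda_i\ge(1-\mu/2)p$, so $\xi_i\le-\mu p/2$. As $\alpha_i\le2p$, (2) gives $K_i\ge\eta\mu^2w_ip/8$. These lots have total mass at most $2w_i$, and hence total worth at most $16K_i/(\eta\mu^2)$.

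The last lot is worth at most twice its predecessor, or $O(\delta)$ if it has none. A duplicate from line 2 is worth no more than the last lot.

**Auction lots.** For $t\ge1$, let $B_t$ consist of the lots of mass $2^{t-1-J}$ from auction round $t-1$ whose owners still bid in round $t$. The lots of round $t$ are worth at most $2\,\mathrm{val}(B_t)$. Those of round $0$ are worth $O(n\delta)$.

Consider the auxiliary market with the final values $v$ but only the lots present when $\lambda^t$ was computed. By Lemma 2 and (4), its prices are at most $\lambda^t$ and at most $\lambda$. It therefore buys $B_t$ in full, and it buys elastic mass at least $z$. Hence $z+B_t\in P$.

Optimality of $z+y$ now gives $\langle\lambda,B_t\rangle\le\langle\lambda,y\rangle\le\mathrm{val}(y)$. In the final market, each lot in $B_t$ is either bought in full or has $p\le2\lambda_i$. Thus $\mathrm{val}(B_t)\le3\,\mathrm{val}(y)$. Summing over $t$ completes the proof of (6).

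### B.3. The effect of one move

Put $\Gamma(d)=G(x+d)-G(x)$ and $\hat\Gamma(d)=\sum_j\pi_j\Gamma(\sigma_jd)/\sigma_j$, so that $\nabla\hat\Gamma=g$. Integrating in ledger order and using that $g$ is nonincreasing,
$$\hat\Gamma(Y)=\mathrm{val}(Y),\qquad \hat\Gamma(y')\ge\mathrm{val}(y').$$

View the move as adding $\sigma y'$ first and $\sigma z_A$ afterwards. Put $X=x+\sigma_j(y'+sz_A)$. Differentiating $e^{s\sigma_j}H(X)$ in $s$ gives
$$\mathcal E:=\frac{\mathbb E[e^\sigma H(x+\sigma u)]-H(x)}Z=-\sum_j\pi_j\frac{\Gamma(\sigma_jy')}{e^{\sigma_j}-1}+\mathbb E_*\big[H(X)-\langle z_A,a(X)\rangle\big].$$
The first term is at most $-(1-\gamma)\mathrm{val}(y')$, since $\sigma_j/(e^{\sigma_j}-1)\ge1-\gamma$. Also $\mathbb E_*a(X)\ge V(\zeta)$.

To bound $H(X)$, we apply (1) at the larger point $\bar X=x+2\gamma Y+\sigma_js\zeta$. Diminishing returns and concavity along $Y$ give
$$G(\bar X)-G(X)\le\Gamma(2\gamma Y)+2\gamma\langle\zeta-z_A,a(x+2\gamma Y)\rangle\le2\gamma\,\mathrm{val}(Y)+2\gamma\langle\zeta-z_A,U\rangle .$$
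If $\zeta_i>z_i$, then $|\xi_i|\ge\rho\alpha_i/\eta$. So $\langle\zeta-z_A,U\rangle\le\eta K/\rho$. With $b=\mathbb E_*a(\bar X)$ we obtain
$$\mathcal E\le\langle o,b\rangle-\mathrm{val}(y')-\langle z_A,V(\zeta)\rangle+3\gamma\,\mathrm{val}(Y)+2\gamma\eta K/\rho. \tag{8}$$

### B.4. Freezing creates a surplus

Clearly $b\le V(\zeta)\le U$. We claim that also $b_i\le v_i$ for frozen $i$.

The function $\varphi(t)=U_i-a_i(x+2\gamma Y+t\zeta)$ is nondecreasing, with values in $[0,U_i]$. Since $c_A\le q\zeta$,
$$U_i-L_i\le\sum_{j\le J}\pi_j\varphi(\sigma_{j+1})\le\sum_{j\le J-2}\pi_j\varphi(\sigma_{j+1})+4\delta U_i .$$
For each $j$, the event $s\ge1/q$ has probability at least $1-1/q\ge\rho$. Moreover $\pi_{j+2}=\pi_j/4$. Therefore
$$U_i-b_i=\mathbb E_*\varphi(s\sigma_j)\ge\rho\sum_{j\ge2}\pi_j\varphi(\sigma_{j-1})\ge\frac\rho4(U_i-L_i-4\delta U_i).$$
By (3) and $\rho\nu/4=2\mu$, we get $b_i\le(1-2\mu+\rho\delta)p_i^*\le v_i$, as claimed.

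Put $r=\xi+\Delta$. Then $b-\lambda\le r$. Where $\xi_i$ is not clipped from above, this follows from $b\le v+\Delta$. By (5), clipping from above occurs only for frozen $i$, and there $b_i-\lambda_i\le U_i-\lambda_i\le\xi_i$.

Clipping from below forces $z_i=0$, so $z_i(v_i+\Delta_i)\ge z_i(\lambda_i+r_i)$ for all $i$. Each purchased lot has $p\ge\lambda_i+\mu p/2$, and each reserve lot has $p_i^*=v_i+\mu p_i^*$. Hence
$$\mathrm{val}(y')+\langle z_A,V(\zeta)\rangle\ge\langle\lambda,u\rangle+\langle z,r\rangle+\tfrac\mu2\mathrm{val}(y').$$
Since $\langle\lambda,u\rangle\ge\langle\lambda,o\rangle$, (8) becomes
$$\mathcal E\le\langle o-z,r\rangle-\tfrac\mu2\mathrm{val}(y')+3\gamma\,\mathrm{val}(Y)+2\gamma\eta K/\rho. \tag{9}$$

### B.5. The weight update absorbs the rest

We have $r_i/\beta_i\le1/10$. If $w_i>2$, then $z_i<w_i/2$, so $\xi_i<-\alpha_i/(2\eta)$ and $r_i<0$. Thus $w'\le3$.

Using $e^t\le1+t+t^2$ for $t\le1$,
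$$\langle o-z,r\rangle+\Phi(w')-\Phi(w)\le\sum_i\big[-(z_i-w_i)r_i+w_ir_i^2/\beta_i\big].$$
By (2), $(z_i-w_i)^2\le\eta w_iK_i/\alpha_i$ and $\eta w_i\xi_i^2/a_i(x)\le K_i$. Writing $N_i=\eta w_i\Delta_i^2/\alpha_i$, we get
$$|(z_i-w_i)\Delta_i|\le K_i/4+N_i,\qquad w_ir_i^2/\beta_i\le(K_i+N_i)/4 .$$
So the sum above is at most $-K/2+\frac54\sum_iN_i$.

It remains to bound $\sum_iN_i$. We work with coordinates in $A$. Let $d=\zeta-w_A$ and $\zeta_\theta=w_A+\theta d$. Then $\Delta=-Md$, where
$$M=-\int_0^1\mathbb E_*\big[\sigma_js\,\nabla^2G\big(x+\sigma_j(Y+s\zeta_\theta)\big)\big]\,d\theta$$
is symmetric and entrywise nonnegative. We have $w_A\le2\zeta_\theta$ and $\zeta_\theta\le c_A$, and the density of $s$ is at most $2$. Integrating in $s$ therefore gives
$$(Mw_A)_i\le4(U_i-L_i)\le4\omega\alpha_i.$$
By Cauchy–Schwarz, $\Delta_i^2\le4\omega\alpha_i\sum_lM_{il}d_l^2/w_l$. By symmetry of $M$ and $|d_l|\le|z_l-w_l|$,
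$$\sum_iN_i\le16\omega^2\eta\sum_l\alpha_ld_l^2/w_l\le16\omega^2\eta^2K=\rho^2K.$$

Combining this with (6) and (9),
$$\mathcal E+\Phi(w')-\Phi(w)\le-\Big(\frac\mu2-O(\gamma J)\Big)\mathrm{val}(y')-\Big(\frac12-\frac{5\rho^2}4-\frac{2\gamma\eta}\rho-O\Big(\frac\gamma{\eta\mu^2}\Big)\Big)K+O(n\delta).$$
Both brackets are positive when $\gamma\le c_0\eta\mu^2$ and $c_0$ is small. Multiplying by $Z$ proves the lemma. ∎

## C. Warm start and deferred proof of Theorem 1

**Lemma 3.** *For any $P$, in $O(\log n\log\log n)$ rounds one can find $\tau\in[0,1]$ and $x\in\tau P$ such that $e^\tau H(x)\le\mathrm{OPT}+\varepsilon$, and either $\tau=1$ or $\langle o,a(x)\rangle\le10$.*

*Proof.* Let $\Lambda=1+\ln n$ and
$$\Psi(a)=\max_{z\in P}\sum_ia_iz_i^{1-1/\Lambda}\ \ge\ \langle o,a\rangle.$$
Start from $x=0$ and $\tau=0$. In each iteration, take the maximizer $z$ for $a(x)$, which is strictly positive. Let $\sigma$ be the smallest multiple of $\delta$ in $[0,1-\tau]$ with $\langle z,a(x+\sigma z)\rangle\le1$, or $1-\tau$ if there is none. All candidates are tested in one round. Add $\sigma z$ to $x$ and $\sigma$ to $\tau$, and stop if $\tau=1$.

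Each iteration raises $G$ by at least $\sigma-\delta$. Since $e^\tau(\mathrm{OPT}-\tau)\le\mathrm{OPT}$, the first claim follows.

Suppose $\tau<1$ after an iteration, and let $a'\le a$ be the new gradient. Optimality of $z$ gives $\sum_ia_iz_i^{-1/\Lambda}y_i\le\Psi(a)$ for all $y\in P$. By Hölder's inequality and $t^{1-1/\Lambda}\le et+1/n$,
$$\Psi(a')\le\Psi(a)^{1-1/\Lambda}\Big(\sum_ia_i'z_i^{1-1/\Lambda}\Big)^{1/\Lambda}\le\Psi(a)^{1-1/\Lambda}\,5^{1/\Lambda}.$$
Initially $\Psi\le2n$, so $\Psi\le10$ after $O(\Lambda\log\Lambda)$ iterations. ∎

*Proof of Theorem 1.* Run the warm start. If $\tau=1$, round $x$ and stop. Otherwise set $w_i=1/n$ and repeat the following while $\tau<1-\varepsilon$:

1. Call Step with $\gamma=\min(\gamma_0,(1-\tau)/2)$ and $\beta=8e^{1-\tau}a(x)/\eta$.
2. Draw $\sigma$ and replace $(x,\tau,w)$ by $(x+\sigma u,\tau+\sigma,w')$.

Throughout, $x\in\tau P$ and $\tau\le1$. There are $O(1/\gamma_0)$ steps, and hence $O(J^6/\sqrt\varepsilon)$ rounds.

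Both $Z$ and $a(x)$ are nonincreasing along the run. By Lemma 1, the potential
$$e^\tau H(x)+\frac{8eZ}\eta\sum_ia_i(x)\,\mathrm{KL}(o_i\|w_i)$$
increases in expectation by at most $O(n\delta)$ over the whole run. Initially it is at most
$$\mathrm{OPT}+\varepsilon+O(\gamma_0\eta^{-1}\log n)=\mathrm{OPT}+O(\varepsilon).$$
At the end, therefore, $\mathbb EH(x)\le\mathrm{OPT}/e+O(\varepsilon)$. Swap rounding completes the proof. ∎

## D. Deferred proof of Theorem 3

We use mirror ascent with a correction in the spirit of Steinhardt and Liang (2014). Take $(x_0,\tau)$ from Lemma 3. We may assume $\tau<1$. Let $T=\lceil\varepsilon^{-1}\ln n\rceil+1$, $\gamma=(1-\tau)/T$ and $w_0=\mathbf 1/n$.

For $0\le t<T$, write $a_t=a(x_t)$ and $c_t=8(1-\gamma)^t\ge2$. Set
$$z_t=\arg\max_{z\in P}\Big[\langle z,a_t\rangle-c_t\sum_ia_{t,i}\mathrm{KL}(z_i\|w_{t,i})\Big],\qquad x_{t+1}=x_t+\gamma z_t,$$
$$w_{t+1,i}=z_{t,i}e^{-\theta_i},\qquad\text{where }\theta_i=1-a_{t+1,i}/a_{t,i}\in[0,1].$$

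First-order optimality of $z_t$ gives
$$\langle o-z_t,a_t\rangle\le c_t\sum_ia_{t,i}\big[\mathrm{KL}(o_i\|w_{t,i})-\mathrm{KL}(o_i\|z_{t,i})\big].$$
Since $1-e^{-\theta}\ge\theta/2$ on $[0,1]$,
$$\sum_ia_{t,i}\big[\mathrm{KL}(o_i\|w_{t+1,i})-\mathrm{KL}(o_i\|z_{t,i})\big]\le\langle o-z_t/2,\ a_t-a_{t+1}\rangle .$$
Let $\Omega_t=\sum_ia_{t,i}(\mathrm{KL}(o_i\|w_{t,i})+o_i)\ge0$. The two inequalities yield
$$\langle o,a_t\rangle-\langle z_t,a_{t+1}\rangle\le c_t(\Omega_t-\Omega_{t+1}).$$

Step $t$ raises $G$ by at least $\gamma\langle z_t,a_{t+1}\rangle$. By (1),
$$H(x_{t+1})\le(1-\gamma)H(x_t)+8\gamma(1-\gamma)^t(\Omega_t-\Omega_{t+1}).$$
Thus $H(x_T)\le e^{\tau-1}H(x_0)+8\gamma\Omega_0+O(n\delta)$. Since $\Omega_0=O(\log n)$, this is at most $\mathrm{OPT}/e+O(\varepsilon)$. ∎

## E. Replacing expectations by samples

Every queried quantity is the mean of a random variable in $[\delta,2]$ that can be sampled with two queries. By Hoeffding's inequality, $\mathrm{poly}(n/\varepsilon)$ parallel samples estimate all these quantities to relative error $\delta$, except with probability $\varepsilon$. We analyze the coupled run in which any failed estimate is replaced by the exact value.

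For $a(x)$ we use the running minimum of its estimates. We truncate $\alpha$ and $v$ so that $v\le\alpha\le a(x)$ holds for the estimated numbers. Lemma 2, identity (2), and the monotonicity of the weights in our potentials then hold exactly. Errors enter in two other ways.

- The order relations among $U$, $L$, $V$ and lot values hold up to a factor $1+O(\delta)$. Where they are used to prove (4), (5), the bounds in B.2, and $b_i\le v_i$, the relative slack is $\Omega(\mu)$. Only absolute constants change.
- The bounds on gains and the inequality $b-\lambda\le r$ lose $O(\delta)$ per coordinate, and $\sum_iN_i$ grows by at most a factor $2$ and an additive $O(\eta n\delta^2)$. This adds $O(n\delta)$ to the final inequality in B.5.

In Lemma 3 and App. D, the errors cost $O(n\delta)$ in total. So all stated bounds remain valid.

## F. Deferred proof of Theorem 2

Notation in Apps. F and G is local. In both proofs the instance is random, so it suffices to treat deterministic algorithms.

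Let $m$ be large and even. Put $n=m^{35}$, $k=m^{28}$, $\kappa=m^{-3}$, $\Delta=\kappa/m$ and $\Lambda=1+\ln(1/\kappa)$. The constraint is $|S|\le k$.

**A flattened coverage function.** For loads $\ell\in\mathbb R_+^m$, let
$$Q(\ell)=\max_{p\ge\kappa\mathbf 1}\ \sum_j\big[p_j(1-\ln p_j)-(p_j-\kappa)\ell_j\big]-\Delta\sum_{j<m}j\,|p_{j+1}-p_j| .$$
The maximizer $p(\ell)$ is unique, $\nabla Q=\kappa\mathbf 1-p$, and $Q(0)=m$. Testing $p_j=\max(\kappa,e^{-\ell_j})$ shows that
$$Q(\ell)\ge\sum_je^{-\ell_j}-m\kappa.$$

The map $p(\ell)$ is nonincreasing. Indeed, for $\ell\le\ell'$, replacing the two maximizers by their coordinatewise maximum and minimum does not decrease the sum of the two objectives.

The optimality conditions are
$$p_j=\max\big(\kappa,\ e^{-\ell_j+u_j-u_{j-1}}\big). \tag{10}$$
Here $u_0=u_m=0$ and $|u_j|\le j\Delta$, with $u_j=j\Delta\,\mathrm{sign}(p_{j+1}-p_j)$ whenever $p_{j+1}\ne p_j$. These conditions have three consequences.

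(a) $Q$ is constant in $\ell_j$ on $[\Lambda,\infty)$.

(b) Raising $\ell_j$ by $s$ multiplies $p_j-\kappa$ by at most $\min(1,e^{4\kappa-s})$. So raising $\ell_j$ by any amount lowers $Q$ by at most $(1+4\kappa)(p_j-\kappa)$.

(c) If $\ell_{t+1},\dots,\ell_m$ differ by at most $2\Delta/m$, then $p_{t+1}=\dots=p_m$.

To prove (c), suppose otherwise. Take a maximal interval $[a,b]\subseteq[t+1,m]$ on which $p$ attains its maximum over that range. Then $u_b-u_{a-1}\le-\Delta$. Summing the logarithm of (10) over the interval gives $\ln p_{\max}\le-\min_{j>t}\ell_j-\Delta/m$. Symmetrically, $\ln p_{\min}\ge-\max_{j>t}\ell_j+\Delta/m$. This contradicts $p_{\max}>p_{\min}$.

**The instance.** Each element independently has type $j<m$ with probability $2/(2m-1)$, and type $m$ with probability $1/(2m-1)$. An element of type $j<m$ adds load $m/(2k)$ to items $j$ and $j+1$. An element of type $m$ adds load $m/k$ to item $m$. Independently, each element is *special* with probability $4k/n$.

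For a set $S$, let $y$ be the load from its special elements and $\ell$ the load from the others. Let $X$ contain each item $j$ independently with probability $\min(1,(y_j-\kappa)_+/(1+4\kappa))$. Define
$$f(S)=1-\tfrac1m\,\mathbb E_X\,Q\big(\ell+\min(y,\kappa)+\Lambda\mathbf 1_X\big).$$
As a function of $(\ell,y)$, this has nonnegative right partial derivatives that are nonincreasing in every variable. This follows from monotonicity of $p$, together with (b) at $y_j=\kappa$. So $f$ is monotone submodular.

With probability $1-e^{-\Omega(m)}$, we can pick $2k/m$ special elements of each odd type. This gives $y=\mathbf 1$, and so $\mathrm{OPT}\ge1-5\kappa-\kappa\Lambda$.

**One type per round.** Let $T=\ell+y$. Let $f_t(S)$ be $1-Q(T)/m$ with the maximum restricted to $p_{t+1}=\dots=p_m$. This depends only on $S$ and the sets of elements of types $1,\dots,t$.

Simulate the algorithm, answering round $t$ with $f_t$. A query in round $t$ then depends only on types below $t$. Given these types, $T_{t+1},\dots,T_m$ have equal means. By Hoeffding's inequality, each is within $m^{-6}$ of its mean except with probability $2e^{-2m^7}$.

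Given all types, the same bound shows $y_j\le4m^{-7}T_j+m^{-6}$. So each item has $y_j\le\kappa$ or $\ell_j\ge\Lambda$. By (a) and (c),
$$f(S)=1-Q(T)/m=f_t(S).$$
By a union bound, the simulated and real runs agree except with probability $e^{-\Omega(m^7)}$.

**The output.** Consider the output after $m-3$ rounds. The same bound on $y$ gives it value $1-Q(T)/m$. Let $d_j$ be the load that type $j<m$ adds to item $j$. Then
$$d_{m-2}=\sum_{j\le m-2}(-1)^j(T_j-1).$$
By concentration, $T_{m-1}=d_{m-2}+d_{m-1}\le2d_{m-2}+2m^{-6}$. Hence $\sum_j|T_j-1|\ge1/3$, while $\sum_jT_j\le m$.

The convex function $\chi(t)=e^{-t}-1+t$ satisfies $\chi(t)\ge\chi(|t|)$, and $\chi(t)\ge t^2/3$ on $[0,1]$. Jensen's inequality gives
$$\frac1m\sum_je^{-T_j}\ge\frac1e\Big(1+\frac1{27m^2}\Big).$$
For large $m$, the expected approximation ratio is therefore below $1-1/e-1/(100m^2)$. Take $m=\Theta(\varepsilon^{-1/2})$. ∎

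## G. Deferred proof of Theorem 4

Let $T$ be large. Put $W=T^3$, $k_0=T^{10}$, $k=k_0T$ and $\delta=1/(100T^2)$.

**The polytope.** Take $k_0$ disjoint copies of a layered graph with one node in level $0$ and $W$ nodes in each of levels $1,\dots,T$. Layer $j$ has $W$ parallel arcs from each node of level $j-1$ to each node of level $j$. The ground set is the set of arcs, so $n\le T^{20}$.

In each copy, require $x(\text{layer }j)\le1$ for every $j$. For each node $\nu$ in a level $1\le j<T$, also require
$$x(\text{arcs entering }\nu)+x(\text{arcs of layer }j+1\text{ that do not leave }\nu)\le1. \tag{11}$$

**The function.** In each copy, independently choose a uniformly random node path $\nu_0,\dots,\nu_T$. Arcs from $\nu_{j-1}$ to $\nu_j$ are *real*, and all other arcs leaving $\nu_{j-1}$ are *fake*. Let $O$ contain one uniformly random real arc from each layer of each copy. Then $O$ is feasible and $|O|=k$.

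Let $D_j$ be the set of fake arcs of layer $j$ over all copies, and let $D=\bigcup_jD_j$. Put $\psi(y)=e^{-y}$ on $[0,\delta]$ and $\psi(y)=e^{-\delta}(1+\delta-y)$ on $[\delta,1]$. Define
$$r(S)=|S\setminus(O\cup D)|+\sum_j\min(|S\cap D_j|,\delta k),$$
$$f(S)=\min\big(1-\delta,\ 1-e^{-r(S)/k}\,\psi(|S\cap O|/k)\big).$$
Both factors in the product are nonnegative, nonincreasing and supermodular. So $f$ is monotone submodular. Also $f(O)=1-\delta$.

**One layer per round.** Put $M=|S\setminus\bigcup_{j\le t}D_j|$ and
$$f_t(S)=\min\Big(1-\delta,\ 1-\exp\Big(-\frac1k\Big[M+\sum_{j\le t}\min(|S\cap D_j|,\delta k)\Big]\Big)\Big).$$
This depends only on the paths up to level $t$. Simulate the algorithm, answering round $t$ with $f_t$. A query $S$ in round $t$ then depends only on the paths up to level $t-1$.

Let $X=|S\cap(O\cup\bigcup_{j>t}D_j)|$. We bound it by two counts.

- Given the paths up to level $t-1$, an arc in a layer beyond $t$ has its tail on the path with probability $1/W$.
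- Given all paths, an arc in a layer up to $t$ lies in $O$ with probability at most $1/W$, and fake arcs never do.

Each count is a sum over copies of independent terms bounded by $TW^2$. Such a sum exceeds twice its mean by $\delta k/4$ with probability at most $\exp(-\delta k/(4TW^2))=e^{-T^2/400}$. Outside these events,
$$X\le2M/W+\delta k/2.$$

If $M\le2k\ln(1/\delta)$, then $X\le\delta k$, so $f(S)=f_t(S)$. Otherwise $r(S)\ge M-X\ge k\ln(1/\delta)$, and both values equal $1-\delta$. By a union bound, the simulated and real runs agree except with probability $e^{-\Omega(T^2)}$.

**The output.** Let $x\in P$ be the simulated output after $T-1$ rounds. In one copy, let $\rho_j$ and $\phi_j$ be its real and fake mass in layer $j$, and let $s_j=1-x(\text{layer }j)$. We have $1=\rho_1+\phi_1+s_1$. Constraint (11) at $\nu_j$ gives $\rho_j\le\rho_{j+1}+\phi_{j+1}+s_{j+1}$. Hence
$$\sum_j(\phi_j+s_j)\ge1-\rho_T .$$

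The output is independent of $\nu_T$ and of the choice among parallel arcs. So $\mathbb E\rho_T\le1/W$ and $\mathbb Ex(O)\le k/W$. For a random set $S$ with marginals $x$,
$$\mathbb E\,r(S)/k\le1-\frac{1-1/W}T+T\delta\le1-\frac{0.9}T .$$
Using $\psi(y)\ge1-y$ and Jensen's inequality,
$$\mathbb EF(x)\le1-e^{-1+0.9/T}+\frac1W\le1-\frac1e-\frac{0.3}T .$$
Since $\mathrm{OPT}=1-\delta$, the approximation fails for $\varepsilon\le1/(4T)$. Take $T=\lfloor1/(4\varepsilon)\rfloor$. ∎
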